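# Mamba Filters Irrelevant Tokens on Every Task: Stationary Points, Training and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state space models such as Mamba were built to skip irrelevant tokens, but proofs that training produces this behavior have been confined to particular tasks. We prove it for all tasks. Take any distribution of labeled sequences and insert runs of filler tokens of geometric or Poisson length. For a selective layer of any width with a linear readout, we show that every first-order stationary point of the population risk ignores the fillers exactly. At every other point, their influence is bounded by the first-order optimality gap. The proof identifies a random process of deletions and insertions with a direction in parameter space.

We then train all weights of a simplified Mamba layer by noisy gradient descent, starting from non-selective gates. With polynomially many samples and steps, it comes within $\varepsilon$ of the best norm-bounded time-invariant model that is handed the sequence *with its fillers deleted*. The task is arbitrary and need not be realizable. In particular, gradient training learns selective copying of a fixed number of tokens at a cost polynomial in their spacing. No kernel predictor of polynomial norm has this guarantee.

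## 1 Introduction

Selective state space models (SSMs) process a sequence in linear time with a state update that depends on the current token. Gu and Dao (2023) gave Mamba this dependence for a concrete reason. When informative tokens are separated by varying numbers of uninformative ones, a time-invariant model loses track of them, whereas a gate can stay shut until the next informative token arrives. Their selective copying benchmark tests this ability.

Suitable weights clearly exist. It is much less clear that training finds them: the model is not told which tokens matter, and its output contains products of arbitrarily many gates. Shandirasegaran et al. (2026) study this problem on two binary tasks with two informative patterns. They follow gradient descent on one gating vector and an MLP, with $W_B$ and $W_C$ frozen, and find that the gate comes to favor the informative patterns. Their argument computes the gradient of each task explicitly, which leaves two questions.

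- *Is filtering a property of those tasks, or of the architecture?*
- *Can a trained Mamba do as well as a model that is told which tokens to delete?*

**Contributions of this paper.** We answer both questions for one layer with a linear readout, under random insertion of fillers.

**First,** filtering is a property of the architecture. It holds at every stationary point, for every task and width, and for scalar, diagonal or dense transitions (Theorem 1).

**Second,** noisy gradient descent reaches a filtering model in polynomially many steps (Theorem 2). For geometric runs, the numbers of steps and samples depend on neither the sequence length nor the fraction of fillers.

**Third,** at polynomial width the trained model competes with every norm-bounded time-invariant SSM with nonnegative real poles that is run on the filler-free sequence (Theorem 3). This requires feature learning, since every fixed feature map needs superpolynomial norm (Theorem 4).

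### 1.1 Related Work

**Gating and selection.** Tallec and Ollivier (2018) derive gates from the requirement that a model class be closed under time warping. Cirone et al. (2024), Huang et al. (2025) and Zattra et al. (2026) analyze what gated recurrences can express. These results concern the existence of good weights.

**Training dynamics of SSMs.** The closest work is Shandirasegaran et al. (2026). H. Li et al. (2025) show that a trained gate suppresses outliers in an in-context classification task. Tong et al. (2026) analyze a retrieval task with an input-independent gate. Each fixes a task. We know of no earlier filtering theorem for arbitrary sequence tasks, and of no earlier training guarantee for selective copying.

**Removing irrelevant features.** Task-independent results are known for irrelevant *Gaussian coordinates* of a vector input. Mousavi-Hosseini et al. (2023) and Tsikouras et al. (2025) treat neural networks using Stein's lemma. Ruan et al. (2025) and Y. Li and Ruan (2025) treat kernel learning, the latter through a Gaussian Markov semigroup. These are the nearest precedents for our method. Inserted tokens differ in that they are discrete, displace the relevant tokens, and act multiplicatively on the stored state.

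## 2 Preliminaries

Tokens are the $d$ standard basis vectors of $\mathbb R^d$. We write $u(x)=u^\top x$, and $X=x_1\cdots x_L$ for a sequence.

**Mamba.** A channel with parameters $\theta=(u,v)\in\mathbb R^{2d}$ starts from $h_0=0$ and computes

$$h_t=(1-g(x_t))\,h_{t-1}+g(x_t)\,b(x_t),\qquad g(x)=\sigma(u(x)),\quad b(x)=\tanh v(x),\tag{1}$$

where $\sigma$ is the sigmoid. Let $h(X;\theta)=h_L\in[-1,1]$. This is the gated form of Mamba's recurrence (Gu and Dao, 2023, Theorem 1; see also Feng et al., 2024) with a bounded write. The vectors $u$ and $v$ play the roles of $w_\Delta$ and a column of $W_B$.

**Time-invariant SSMs.** For $B\ge2$, let $\mathcal F_B$ consist of the finite sums

$$F^*(s_1\cdots s_n)=\sum_k \Omega^*_k s_n\cdot(1-a_k)\sum_{j=0}^{n-1}a_k^{\,j}\,b_k^*(s_{n-j}),\tag{2}$$

where $0\le a_k\le1-1/B$, $\|b_k^*\|_\infty\le1$, and the matrices $\Omega_k^*\in\mathbb R^{K\times d}$ have nuclear norms summing to at most $B$. These models have any width, constant gates, and a readout chosen by the last token.

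**General selective layers.** Let $\mathcal H$ be a compact convex set of states in a Euclidean space. Let $\mathcal M$ be a closed convex set of affine maps $\mathcal H\to\mathcal H$ that contains the identity and is closed under composition. A *selective layer* assigns a map $M_x\in\mathcal M$ to each token and outputs

$$F(X)=C_{x_L}\big(M_X(h_0)\big),\qquad M_X=M_{x_L}\circ\cdots\circ M_{x_1},\tag{3}$$

where $h_0\in\mathcal H$ and the readouts $C_x$ are affine. The empty word acts as the identity.

Parallel channels of the form (1), with $g\in[0,1]$ and $b\in[-1,1]$, are an example. Others are vector states that share one gate, multi-head versions of these, and the set of all affine self-maps of a ball.

## 3 Problem Formulation

The learner receives independent examples $(X,z)$ and fits the $m$-channel layer

$$F_\Psi(X)=\sum_{i=1}^m o_i\,c_i(x_L)\,h(X;\theta_i)\in\mathbb R^K.\tag{4}$$

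Here $c_i\in\mathbb R^d$ and $o_i\in\mathbb R^K$ are the columns of $W_C$ and $W_O$, and $\Psi=(o_i,c_i,\theta_i)_{i\le m}$.

The loss $\ell(f,z)\ge0$ is convex and $C^3$ in $f$. We assume that $\ell(0,z)\le1$ and that its first three derivatives have norm at most one. Softmax cross-entropy qualifies after division by $O(\log 2K)$.

**Model training.** An initialization $\Psi_0$ is *$\Gamma$-admissible* if $o_i=0$, $c_i=0$, $\|u_i^0\|_\infty\le\log\Gamma$ and $\|v_i^0\|_\infty\le1$ for all $i$. Our *random initialization* draws

$$u_i^0=\beta_i\mathbf 1,\qquad \beta_i\sim\mathrm{Unif}[-\log\Gamma,\log\Gamma],\qquad v_i^0\sim\mathrm{Unif}\{\pm1\}^d,\tag{5}$$

all independently. The channels cover a range of timescales, as is usual for SSMs, and each gate initially treats all tokens alike.

With $0<\gamma_2\le\gamma_1\le1$, the objective uses weight decay centered at the initialization:

$$J(\Psi)=\mathbb E\,\ell(F_\Psi(X),z)+\gamma_1\sum_i\mu_i+\frac{\gamma_2}2\sum_i\|\theta_i-\theta_i^0\|^2,\qquad \mu_i=\frac{\|o_i\|^2+\|c_i\|^2}2.$$

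All parameters are updated together by

$$\Psi_{t+1}=\Psi_t-\eta\big(\nabla\widehat J_t(\Psi_t)+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\nu^2I),\tag{6}$$

where $\widehat J_t$ replaces the expectation by an average over $N$ fresh examples. The output is $\Psi_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Generalization.** We measure the population risk $\mathcal L(F)=\mathbb E\,\ell(F(X),z)$.

## 4 Theoretical Results

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $S$ | sequence of relevant tokens | $X$ | $S$ with fillers inserted |
| $\lambda$ | bound on the mean run length | $\alpha$ | bound on the edit rates |
| $\rho$ | residual $\nabla_f\ell(F(X),z)$ | $\mathcal V$ | variance of $\rho$ due to fillers |

### 4.1 Key Takeaways and Insights of the Findings

**(T1) Sensitivity to fillers always gives a descent direction.** The layer can close its gates on fillers while the relevant tokens take over the fillers' average effect. This removes noise without changing the mean output, so it lowers every convex loss.

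**(T2) Gate saturation does not prevent filtering.** An arbitrarily small weight decay turns this direction into a quantitative guarantee for sigmoid gates.

**(T3) Filtering yields generalization.** Once the residual ignores fillers, it correlates with a noisy channel exactly as it does with that channel's average over fillers. The trained layer therefore competes with denoised features that none of its initial channels computes.

### 4.2 Data Model

The vocabulary is split into *relevant tokens* and *fillers*. The learner does not know the split. A *task* is any distribution of pairs $(S,z)$, where $S=s_1\cdots s_n$ is a nonempty sequence of relevant tokens with $\mathbb En<\infty$. The learner observes $z$ and

$$X=W_1s_1W_2s_2\cdots W_ns_n.$$

Given $(S,z)$, the runs $W_j$ are independent. A run preceding the token $r$ has mean length $\lambda_r\le\lambda$, and its letters are independent draws from a distribution $q_r$ on fillers. We consider two regimes.

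**Geometric runs.** The length satisfies $\Pr(|W|=k)=(1-p)p^k$ with $p=\lambda_r/(1+\lambda_r)$. This arises when each position holds a filler with probability $p$. We set $\alpha=1$.

**Poisson runs.** The length is Poisson. For large $\lambda_r$, short runs almost never occur. We set $\alpha=\max\{1,\lambda\}$.

We measure dependence on fillers by

$$\mathcal V=\mathbb E\,\big\|\rho-\mathbb E[\rho\mid S,z]\big\|^2,\qquad \rho(X,z)=\nabla_f\ell(F(X),z).$$

For cross-entropy, up to normalization, this is the variance of the predicted class probabilities when only the fillers are redrawn. For a function $F^*$ of the filler-free sequence, write $\mathcal L_{\rm clean}(F^*)=\mathbb E\,\ell(F^*(S),z)$.

### 4.3 Formal Theoretical Results

#### 4.3.1 Theoretical Results for Filtering

An *edit rule* gives each token $x$ a rate $\alpha_x\in[0,\alpha]$ and a random replacement word $Y_x$. Let $X^{[t]}$ be $X$ with $x_t$ replaced by an independent copy of $Y_{x_t}$. The rule is *balanced* if edits never change the last token and

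$$\mathbb E\sum_{t=1}^L\alpha_{x_t}\big(\varphi(X^{[t]},z)-\varphi(X,z)\big)=0\quad\text{for all bounded }\varphi.\tag{7}$$

For a layer (3) with fixed readouts, let $\mathrm D\mathcal L[\dot M]$ be the one-sided derivative of the risk in the direction $\dot M=(\dot M_x)_x$.

**Lemma 4.1 (Edits are descent directions).** *Suppose $\mathbb EL<\infty$. For a balanced rule, the direction $\dot M_x=\alpha_x(\mathbb EM_{Y_x}-M_x)$ satisfies*

$$-\mathrm D\mathcal L[\dot M]\ \ge\ \frac12\mathcal E,\qquad \mathcal E:=\mathbb E\sum_{t=1}^L\alpha_{x_t}\big\|\rho(X^{[t]},z)-\rho(X,z)\big\|^2.$$

Define the first-order optimality gap

$$\mathrm{gap}(M)=\sup_{M'\in\mathcal M^d}\big(-\mathrm D\mathcal L[M'-M]\big).$$

It vanishes precisely at the first-order stationary points over $\mathcal M^d$, including those on the boundary.

**Theorem 1 (Every stationary point filters).** *For every task and every selective layer (3),*

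$$\mathcal V\le2\alpha\,\mathrm{gap}(M).$$

*At a stationary point, for almost every $(S,z)$, we have $\rho(X,z)=\rho(S,z)$ for every $X$ of positive probability given $S$.*

**Remark 1.** With cross-entropy, every local minimum and saddle point predicts the same probabilities on $X$ as on $S$, however long the runs are. The layer may be far too small to solve the task, and its readout need not be trained. Since $q_r$ and $\lambda_r$ may depend on $r$, the fillers may even be strongly correlated with the label.

For the parametrization (4), call $\Psi$ *$\zeta$-stationary* if

$$J(\Psi)\le2,\qquad\|\nabla J(\Psi)\|\le\zeta,\qquad\nabla^2J(\Psi)\succeq-\zeta I.$$

Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Lemma 4.2 (Filtering uniformly in the width).** *Let the initialization be $\Gamma$-admissible and $\zeta\le(\gamma_2/m)^{3/2}$. Every $\zeta$-stationary point satisfies*

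$$\mathcal V\le C\alpha\Gamma\sqrt d\;\gamma_2^{1/8}\gamma_1^{-5/8}.$$

**Theorem 2 (Training filters).** *Fix $m$, a $\Gamma$-admissible initialization, and $\gamma_1,\varepsilon,\delta\in(0,1)$. There are task-independent choices of $\gamma_2,\eta,\nu$ and of*

$$N,T\le\mathrm{poly}(m,d,K,\Gamma,\alpha,1/\gamma_1,1/\varepsilon,1/\delta)$$

*such that, on every task, the output of (6) has $\mathcal V\le\varepsilon$ with probability at least $1-\delta$.*

#### 4.3.2 Theoretical Results for Generalization

A constant predictor also ignores fillers. The next theorem shows that a wide layer keeps the relevant information while it filters.

**Theorem 3 (Generalization as if the fillers were deleted).** *Suppose all runs have the same law. Given $d,K,\lambda,B$ and $\varepsilon,\delta\in(0,1)$, there are hyperparameters depending only on these quantities, with*

$$\Gamma,\,m,\,N,\,T\le\mathrm{poly}(d,K,1+\lambda,B,1/\varepsilon,1/\delta),$$

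*for which the following holds on every task. With probability at least $1-\delta$, algorithm (6) started from (5) outputs $\Psi$ with $\mathcal V\le\varepsilon$ and*

$$\mathcal L(F_\Psi)\le\inf_{F^*\in\mathcal F_B}\mathcal L_{\rm clean}(F^*)+\varepsilon.$$

Each gradient takes time linear in the sequence length, so the expected number of arithmetic operations is also polynomial in these quantities and $\mathbb En$.

**Corollary 1.** *In the setting of Theorem 3, training reaches cross-entropy $\varepsilon$ on the following tasks, for any distribution of $S$ consistent with their description.*

1. ***Selective copying.*** *The last token names an index $j\le\min\{k,n-1\}$, and $z=s_{n-j}$. The width, samples and steps are $\mathrm{poly}(2^k,d,1+\lambda,1/\varepsilon,1/\delta)$.*
2. ***Majority voting.*** *We have $n\le n_0$, two designated tokens occur unequally often in $S$, and $z$ names the more frequent one. The width, samples and steps are $\mathrm{poly}(n_0,d,1+\lambda,1/\varepsilon,1/\delta)$.*

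**Remark 2.** The copied token lies about $j(1+\lambda)$ positions back, and the cost is polynomial in $\lambda$. In majority voting, the order is arbitrary and a margin of one vote suffices.

**Theorem 4 (Feature learning is necessary).** *Let $d\ge3$, $k\ge1$, $\varepsilon=36^{-k-1}/3$ and $\ell(f,z)=\sqrt{1+(f-z)^2}-1$. There is a family of tasks with geometric runs and $\lambda=1/2$ such that:*

1. *Theorem 3 gives risk at most $\varepsilon$ on each task at cost $\mathrm{poly}(d,1/\varepsilon,1/\delta)$.*
2. *For every feature map $\Phi$ into the unit ball of a Hilbert space, there is a task in the family on which any predictor $\langle w,\Phi(X)\rangle$ of risk at most $\varepsilon$ has*
$$\|w\|\ge\frac12\Big(\frac{d-2}{8k}\Big)^{k/2}.$$

**Remark 3.** For $k=\lceil\log d\rceil$, the training cost is polynomial in $d$ while the required norm is $d^{\Omega(\log d)}$. The lower bound applies to the normalized neural tangent kernel. It also rules out frozen recurrences of polynomial width with polynomially bounded readout weights.

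### 4.4 Technical Novelty and Challenges

**Differences with existing works.** We never compute the gradient of a particular task. The output (3) is affine in the map applied at each position. Averaging over a random edit of the input therefore has the same first-order effect as moving the parameters. Convex functionals dissipate along a stationary Markov process (see Chafaï, 2004), and Lemma 4.1 turns this classical fact into a statement about the loss landscape. The process that we use for run lengths is thinning with immigration, which goes back to Steutel and van Harn (1979).

**Technical challenges.** In the coordinates $(u,v)$, the descent direction is exponentially large near saturation. We show that its largest components have a harmless sign. The filtering bound must also be independent of $m$, because Theorem 3 chooses the width last. For this we show that a channel with little output weight and a relatively large gradient creates negative curvature.

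The remaining tools are adapted from earlier work: escape from saddles (Jin et al., 2017), optimality certificates from idle units (Haeffele and Vidal, 2017), second-order analysis of wide networks with weight decay (Allen-Zhu et al., 2019), random features (Rahimi and Recht, 2008), and correlation lower bounds for fixed features (Yehudai and Shamir, 2019).

## 5 Conclusion

A selective layer that remains sensitive to randomly inserted tokens cannot be stationary, whatever its task. This gives a polynomial training guarantee against a benchmark that sees only the relevant tokens.

The results concern one layer with a linear readout at the last token. They omit Mamba's convolution, as well as the MLP, pooling and token noise in Shandirasegaran et al. (2026). The locality task of that paper is outside our data model, because its label depends on the number of intervening tokens. The training theorems use bounded writes and weight decay, and their polynomials have large degree. Deeper models and arbitrary run-length laws remain open.

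## Appendix A: Notations and Standard Facts

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm otherwise. The nuclear norm is $\|\cdot\|_*$. We use three standard inequalities.

**(F1)** If $\ell$ is convex with 1-Lipschitz gradient, then
$$\ell(f')-\ell(f)\ge\langle\nabla\ell(f),f'-f\rangle+\tfrac12\|\nabla\ell(f')-\nabla\ell(f)\|^2$$
(Nesterov, 2004, Theorem 2.1.5).

**(F2)** The variance of a function of independent variables is at most the sum of its expected variances in each variable with the others fixed (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).

**(F3)** If $G$ is Poisson with mean $\lambda$ and $\psi$ is bounded, then $\operatorname{Var}\psi(G)\le\lambda\,\mathbb E(\psi(G+1)-\psi(G))^2$ (Last and Penrose, 2017, Theorem 18.7).

Also, $J(\Psi)\le2$ implies

$$\sum_i\mu_i\le\frac2{\gamma_1},\qquad\|\Psi-\Psi_0\|^2\le\frac4{\gamma_2}.\tag{8}$$

## Appendix B: Filtering

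### B.1 Useful Lemmas

The *delete–refill rule* replaces each filler by the empty word at rate one, and each relevant token $r$ by $W'r$ at rate $\alpha_r$.

- For geometric runs, $\alpha_r=1$ and $W'$ is a fresh copy of the run preceding $r$.
- For Poisson runs, $\alpha_r=\lambda_r$ and $W'$ is a single letter drawn from $q_r$.

**Lemma B.1.** *The delete–refill rule is balanced, and $\mathcal V\le\mathcal E$.*

Unrolling (1) gives

$$h(X;\theta)=\sum_t\pi_t\,b(x_t),\qquad \pi_t=g(x_t)\prod_{j>t}(1-g(x_j)),\qquad\sum_t\pi_t\le1.$$

**Lemma B.2.** *For all $X$ and $\theta$, all directions $e$ with $\|e\|_\infty\le1$, and all $k\le3$, we have $\sum_t|\partial_e^k\pi_t|\le C$ and $|\partial_e^kh(X;\theta)|\le C$.*

**Lemma B.3.** *For $\zeta,\delta\in(0,1)$, there are task-independent $\eta,\nu$ and $N,T\le\mathrm{poly}(m,d,K,1/\gamma_2,1/\zeta,1/\delta)$ such that the output of (6), from any admissible initialization, is $\zeta$-stationary with probability at least $1-\delta$.*

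### B.2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** Let $\dot M$ be the direction given by the delete–refill rule. Lemmas 4.1 and B.1 yield

$$\mathcal V\le-2\,\mathrm D\mathcal L[\dot M].\tag{9}$$

Each $M_{Y_x}$ lies in $\mathcal M$, and so does its expectation. Thus $M+\dot M/\alpha\in\mathcal M^d$, and (9) gives the stated bound.

If the gap is zero, then $\rho$ is almost surely constant given $(S,z)$. The outcome $X=S$ has positive conditional probability, so this constant is $\rho(S,z)$. ∎

**Proof of Theorem 2.** Take $\gamma_2=\gamma_1^5\big(\varepsilon/(C\alpha\Gamma\sqrt d)\big)^8$ and $\zeta=(\gamma_2/m)^{3/2}$. Apply Lemma B.3 and then Lemma 4.2. ∎

## Appendix C: Generalization

### C.1 Useful Lemmas

For matrices $\Omega_i\in\mathbb R^{K\times d}$, define a combination of the initial channels and its average over fillers:

$$\widetilde F(X)=\frac1m\sum_{i=1}^m\Omega_ix_L\,h(X;\theta_i^0),\qquad\overline F(S)=\mathbb E[\widetilde F(X)\mid S].$$

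**Lemma C.1 (Competing with denoised channels).** *Suppose $\zeta\le\gamma_1$, $m\ge\gamma_1^{-2}\gamma_2^{-1}$, and $\|\Omega_i\|_*\le\Lambda$ for all $i$, where $\Lambda\ge1$. Every $\zeta$-stationary point satisfies*

$$\mathcal L(F_\Psi)\le\mathcal L_{\rm clean}(\overline F)+\Lambda\sqrt{\mathcal V}+C\Lambda\gamma_1.$$

**Lemma C.2 (Denoised channels approximate $\mathcal F_B$).** *Suppose all runs have the same law. Fix $F^*\in\mathcal F_B$ and $0<\omega\le1/(B(1+\lambda))$, and put*

$$\Gamma=\frac3\omega,\qquad\Lambda=\frac{3dB(1+\lambda)\log\Gamma}\omega.$$

*With probability at least $1-\delta$ over (5), there are matrices with $\|\Omega_i\|_*\le\Lambda$ such that*

$$\mathbb E\|\overline F(S)-F^*(S)\|\le CB(1+\lambda)\omega+\frac\Lambda{\delta\sqrt m}.$$

### C.2 Proof of Theorem 3

Fix $F^*\in\mathcal F_B$ within $\varepsilon/4$ of the infimum. Choose the parameters in this order, with sufficiently large constants.

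1. Set $\omega=\varepsilon/(CB(1+\lambda))$. This determines $\Gamma$ and $\Lambda$.
2. Set $\gamma_1=\varepsilon/(C\Lambda)$.
3. Choose an inverse-polynomial $\gamma_2\le\gamma_1$ for which the bound in Lemma 4.2 is at most $(\varepsilon/(4\Lambda))^2$. Here $\alpha\le1+\lambda$, and the bound does not involve $m$.
4. Set $m=\lceil\gamma_1^{-2}\gamma_2^{-1}+(C\Lambda/(\varepsilon\delta))^2\rceil$ and $\zeta=(\gamma_2/m)^{3/2}$.

The loss is 1-Lipschitz. Hence Lemma C.2 gives $\mathcal L_{\rm clean}(\overline F)\le\mathcal L_{\rm clean}(F^*)+\varepsilon/4$ with probability at least $1-\delta/2$. Given the initialization, Lemma B.3 produces a $\zeta$-stationary point with probability at least $1-\delta/2$. At that point, each error term in Lemma C.1 is at most $\varepsilon/4$. ∎

### C.3 Proof of Corollary 1

It suffices to exhibit a model (2) with small cross-entropy and the required bound on $B$.

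**Selective copying.** Take the nodes $a_l=l/(256k)$ for $0\le l\le2k$. Let $w_{jl}$ be the coefficient of $a^j$ in the $l$-th Lagrange basis polynomial, and put $\psi_j(i)=\sum_lw_{jl}a_l^i$. Interpolation gives $\psi_j(i)=\mathbf 1\{i=j\}$ for $0\le i\le2k$.

In the variable $128a$, the nodes are $l/(2k)$. The absolute coefficients of all the basis polynomials in that variable sum to at most

$$\sum_{l=0}^{2k}\frac{2^{2k}(2k)^{2k}}{l!\,(2k-l)!}\le(4\mathrm e)^{2k}\le128^k.$$

For $j\le k$, it follows that $\sum_l|w_{jl}|\le128^{2k}$. Since $a_l\le1/128$, we obtain $\sum_{i>2k}|\psi_j(i)|\le1/127$.

Give class $r$ the logit $\vartheta\sum_{i<n}\psi_{j(s_n)}(i)\,\mathbf 1\{s_{n-i}=r\}$. The correct class has margin at least $\vartheta/2$, so the cross-entropy is at most $d\exp(-\vartheta/2)$. Using one channel for each node, class and last token puts this model in $\mathcal F_B$ with $B=2\vartheta d^2128^{2k}$. Take $\vartheta=2\log(2d/\varepsilon)$.

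**Majority voting.** Let $b^*$ equal $+1$ and $-1$ on the two designated tokens and zero elsewhere. With $a=1-1/(2n_0^2)$, the sum $\sum_ja^jb^*(s_{n-j})$ differs from the vote difference by at most $\sum_{j<n_0}j(1-a)\le1/4$. It therefore has the correct sign and magnitude at least $3/4$. Multiplying by $O(\log(2/\varepsilon))$ gives a suitable model with $B=O(\sqrt d\,n_0^2\log(2/\varepsilon))$. ∎

### C.4 Proof of Theorem 4

The vocabulary consists of a query $\mathsf q$, a mark $\star$, and $d-2$ ordinary tokens. Draw tokens independently, choosing $\mathsf q$, $\star$, or a uniform ordinary token with probability $1/3$ each. Stop at the first $\mathsf q$.

For each $\chi\in\{\pm1\}^{d-2}$, declare the ordinary tokens with $\chi(y)=1$ to be fillers. Let $z_\chi$ indicate that $n\ge2$ and $s_{n-1}=\star$. The runs are geometric with mean at most $1/2$, and the law of $X$ does not depend on $\chi$.

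For $a=\varepsilon/2$, the function $a^{-1}(1-a)\sum_ja^j\mathbf 1\{s_{n-j}=\star\}$ lies in $\mathcal F_{1/a}$ and is within $a$ of $z_\chi$. This proves the first claim.

For the second, suppose each $\chi$ has a predictor $F_\chi=\langle w_\chi,\Phi\rangle$ of risk at most $\varepsilon$; otherwise the claim holds vacuously. Put $\Lambda=\max_\chi\|w_\chi\|$. Jensen's inequality gives $\mathbb E|F_\chi-z_\chi|\le\sqrt{3\varepsilon}=6^{-k-1}$.

Let $A$ be the event that $X$ ends in $\star\,y_1\cdots y_k\,\mathsf q$ with all $y_i$ ordinary. It has probability $3^{-k-1}$, so

$$\mathbb E\big[|F_\chi-z_\chi|\mid A\big]\le2^{-k-1}.$$

Given $A$, the $y_i$ are independent and uniform. Put $\Pi_\chi=\prod_i\chi(y_i)$. Then $\mathbb E[z_\chi\Pi_\chi\mid A]$ is the $k$-th power of the fraction of positive signs in $\chi$. Its average over uniform $\chi$ is at least $2^{-k}$. Therefore

$$2^{-k-1}\le\mathbb E_\chi\,\mathbb E[F_\chi\Pi_\chi\mid A]\le\Lambda\Big(\mathbb E_\chi\big\|\mathbb E[\Pi_\chi\Phi\mid A]\big\|^2\Big)^{1/2}.$$

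Expand the squared norm using two independent inputs. Averaging over $\chi$ removes every term unless their $2k$ ordinary tokens can be matched into equal pairs. This has probability at most $(2k-1)!!/(d-2)^k\le(2k/(d-2))^k$. Since $\|\Phi\|\le1$, rearranging gives the bound on $\Lambda$. ∎

## Appendix D: Proof of Lemmas in Section 4 and Appendix B

### D.1 Proof of Lemma 4.1

Regard the maps at the $L$ positions of (3) as separate arguments. The output is affine in each. Substituting $M_Y$ at position $t$ gives the output on $X^{[t]}$, because the last token is unchanged. The product rule therefore shows that the derivative of $F(X)$ along $\dot M$ is

$$\dot F(X)=\sum_t\alpha_{x_t}\big(\mathbb E_YF(X^{[t]})-F(X)\big).$$

Outputs are uniformly bounded on $\mathcal M^d$, so derivatives along feasible segments are $O(L)$. We may thus differentiate under the expectation to get $\mathrm D\mathcal L[\dot M]=\mathbb E\langle\rho,\dot F\rangle$.

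Apply (7) to $\varphi(X,z)=\ell(F(X),z)$, and bound each difference below by (F1). The result is

$$0\ge\mathbb E\langle\rho,\dot F\rangle+\tfrac12\mathcal E.\qquad∎$$

### D.2 Proof of Lemma B.1

Condition on $(S,z)$ and consider one run $W$, preceding $r$. The rule deletes each letter of $W$ at rate one, and sends $W$ to $WW'$ at rate $\alpha_r$.

**Balance.** Let $w$ have length $k$ and probability $P(w)$. The probability flow out of $w$ is $(k+\alpha_r)P(w)$, counting edits that append the empty word.

For geometric runs, deletions bring in $(k+1)pP(w)$, since the deleted letter can occupy $k+1$ positions. Refills bring in $(k+1)(1-p)P(w)$, since $w$ has $k+1$ splittings into two words.

For Poisson runs, deletions bring in $(k+1)\frac{\lambda_r}{k+1}P(w)$ and refills bring in $kP(w)$.

In both cases inflow equals outflow. Summing over the independent runs proves (7).

**Variance.** Let $\varphi$ be a bounded function of $W$, and let $W^{-i}$ omit the $i$-th letter. Given $|W|$, the letters are independent and $\varphi(W^{-i})$ does not depend on letter $i$. So (F2) gives

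$$\mathbb E\operatorname{Var}\big(\varphi(W)\,\big|\,|W|\big)\le\mathbb E\sum_i\big(\varphi(W^{-i})-\varphi(W)\big)^2.\tag{10}$$

Put $\psi(k)=\mathbb E[\varphi(W)\mid|W|=k]$. For geometric runs,

$$\operatorname{Var}\psi(|W|)=\sum_{k\ge0,\ j\ge1}(1-p)^2p^{2k+j}\big(\psi(k+j)-\psi(k)\big)^2.$$

Use $p^{2k+j}\le p^{k+j}$ in this case, and (F3) in the Poisson case. In both,

$$\operatorname{Var}\psi(|W|)\le\alpha_r\,\mathbb E\big(\psi(|WW'|)-\psi(|W|)\big)^2\le\alpha_r\,\mathbb E\big(\varphi(WW')-\varphi(W)\big)^2.\tag{11}$$

The last step is Jensen's inequality given the two lengths.

Adding (10) and (11) bounds $\operatorname{Var}\varphi(W)$ by the edits acting on this run. Apply this to each coordinate of $\rho$, and use (F2) across the $n$ runs. Averaging over $(S,z)$ gives $\mathcal V\le\mathcal E$. ∎

### D.3 Proof of Lemma B.2

Put $Z_t=\sum_{j>t}g(x_j)$. The first three derivatives of $\log\sigma$ are bounded in absolute value by one, and those of $\log(1-\sigma)$ by $\sigma$. Hence $|\partial_e^k\log\pi_t|\le1+Z_t$ for $1\le k\le3$, and $|\partial_e^k\pi_t|\le5\pi_t(1+Z_t)^3$ for $k\le3$.

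Also $\pi_t\le g(x_t)\exp(-Z_t)$. The intervals $[Z_t,Z_t+g(x_t)]$ have disjoint interiors and length at most one. Therefore

$$\sum_t\pi_t(1+Z_t)^3\le\int_0^\infty\exp(1-y)(1+y)^3\,dy\le C.$$

The bound for $h$ follows from the product rule, since $\tanh$ has bounded derivatives. ∎

### D.4 Proof of Lemma 4.2

Put $G_i=\|\nabla_{\theta_i}\mathcal L\|$. We have $|\langle\rho,o_i\rangle c_i(x_L)|\le\mu_i$. Lemma B.2, (8) and $\zeta\le\gamma_2$ then give

$$G_i\le C\mu_i,\qquad\sum_iG_i^2\le(2\sqrt{\gamma_2}+\zeta)^2\le9\gamma_2.\tag{12}$$

**(S1) The descent direction in coordinates.** Fix a channel $i$ and a token, and write $u,v,g,b$ for the corresponding scalars.

For a filler, $\dot M=\mathrm{Id}-M$ means $\dot g=-g$ and $\dot b=0$. Thus

$$\dot u=-(1+\exp u),\qquad\dot v=0.$$

For a relevant token $r$, the map $\mathbb EM_{W'}$ acts on this channel as $h\mapsto(1-\bar g)h+\bar g\bar b$, with $\bar g\in[0,1]$ and $|\bar b|\le1$. Then $\dot g=\alpha_r(1-g)\bar g$, and the derivative of $gb$ is $\dot g\bar b$. Setting $\kappa=\alpha_r\bar g/g$, we get

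$$\dot u=\kappa,\qquad\dot v=\kappa(1-g)\frac{\bar b-b}{1-b^2},\qquad0\le\kappa\le\alpha(1+\exp(-u)).$$

By (9) and the chain rule, $\mathcal V\le-2\langle\nabla_\theta\mathcal L,\dot\theta\rangle$.

**(S2) Controlling saturation.** Put $P=-\partial_u\mathcal L/\gamma_2$ and $Q=-\partial_v\mathcal L/\gamma_2$. This channel and token contribute $\gamma_2(P\dot u+Q\dot v)$ to $-\langle\nabla_\theta\mathcal L,\dot\theta\rangle$. Admissibility and $\|\nabla J\|\le\gamma_2$ give

$$|u-P|\le1+\log\Gamma,\qquad|v-Q|\le2.\tag{13}$$

For a filler, the contribution is positive only if $P<0$. Then $u\le1+\log\Gamma$, and the contribution is at most $C\Gamma\gamma_2|P|$.

For a relevant token with $Q\ge0$, (13) gives

$$Q\,\frac{\bar b-b}{1-b^2}\le\frac Q{1+b}=\frac Q2\big(1+\exp(-2v)\big)\le\frac Q2\big(1+\exp(4-2Q)\big).$$

The right side is at most $\min\{Q/2+6,\,CQ\}$. The case $Q\le0$ is symmetric. Consequently

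$$P\dot u+Q\dot v\le\kappa\min\big\{P+|Q|/2+6,\ |P|+C|Q|\big\}.$$

A positive contribution thus forces $-P\le|Q|/2+6$. By (13), it then forces $\kappa\le C\alpha\Gamma\exp(|Q|/2)$.

To bound this factor, note that $|\partial_vh|\le1-b^2\le4\exp(-2|v|)$. Hence $\gamma_2|Q|\le C\mu_i\exp(-2|Q|)$. Either $|Q|\le1$ or $\exp(2|Q|)\le C\mu_i/\gamma_2$. In both cases,

$$\exp(|Q|/2)\le C(1+\mu_i/\gamma_2)^{1/4}.$$

The sum of $\gamma_2(|P|+|Q|)$ over tokens is at most $\sqrt{2d}\,G_i$. We conclude that

$$\mathcal V\le C\alpha\Gamma\sqrt d\,\sum_iG_i\,(1+\mu_i/\gamma_2)^{1/4}.\tag{14}$$

**(S3) Channels with little weight.** We claim that

$$G_i\le C\mu_i\sqrt{\mu_i+\gamma_2}\qquad\text{whenever }\mu_i\ge\gamma_2/m.\tag{15}$$

By (12), we may assume $\mu:=\mu_i\le1$ and $G_i>0$. Let $e=-\nabla_{\theta_i}\mathcal L/G_i$, and let $\phi=o_ic_i(x_L)h(X;\theta_i)$ be the channel's output. For $A>0$, move $(o_i,c_i,\theta_i)$ in the direction $(Ao_i,Ac_i,e)$. Along this line,

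$$F'=2A\phi+\partial_e\phi,\qquad F''=2A^2\phi+4A\,\partial_e\phi+\partial_e^2\phi.$$

Each of $\phi,\partial_e\phi,\partial_e^2\phi$ has norm at most $C\mu$, and $\mathbb E\langle\rho,\partial_e\phi\rangle=-G_i$. Thus

$$J''\le C\mu^2(A^2+1)+A^2\big(2\,\mathbb E\langle\rho,\phi\rangle+2\gamma_1\mu\big)-4AG_i+C\mu+\gamma_2.$$

The quantity $2\,\mathbb E\langle\rho,\phi\rangle+2\gamma_1\mu$ is the derivative of $J$ along $(o_i,c_i,0)$, so it is at most $\zeta\sqrt{2\mu}$. The Hessian condition gives $J''\ge-\zeta(2A^2\mu+1)$. Since $\zeta\le\min\{\mu^{3/2},\gamma_2\}$, these inequalities imply

$$AG_i\le C(A^2\mu^2+\mu+\gamma_2).$$

Taking $A=\sqrt{\mu+\gamma_2}/\mu$ proves (15).

**(S4) Summation.** By (8), (12) and (15), channels with $\mu_i\le\gamma_2$ contribute at most $C(\gamma_2+\sqrt{\gamma_2}/\gamma_1)$ to the sum in (14). This is at most $C\gamma_2^{1/8}\gamma_1^{-5/8}$, because $\gamma_2\le\gamma_1\le1$.

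The other channels have $G_i\le C\mu_i^{3/2}$, so $G_i\mu_i^{1/4}\le CG_i^{3/4}\mu_i^{5/8}$. By Hölder's inequality, they contribute at most

$$C\gamma_2^{-1/4}\Big(\sum_iG_i^2\Big)^{3/8}\Big(\sum_i\mu_i\Big)^{5/8}\le C\gamma_2^{1/8}\gamma_1^{-5/8}.\qquad∎$$

### D.5 Proof of Lemma B.3

We adapt the coupling argument of Jin et al. (2017), since $J$ is only locally smooth and we also need $J\le2$.

Let $D=m(3d+K)$, and let $\mathcal B$ be the ball of radius $2/\sqrt{\gamma_2}+2$ about $\Psi_0$. By Lemma B.2, the first three derivatives of every single-example objective are bounded on $\mathcal B$ by some $\Xi=\mathrm{poly}(m,1/\gamma_2)\ge1$. For an integer $\tau$ chosen below, set

$$\eta=\frac1\Xi,\qquad\Delta=\frac{\zeta^2}{256\tau^3},\qquad T=\Big\lceil\frac{3\Xi\tau}{\Delta\delta}\Big\rceil,\qquad\nu^2=\frac{\delta\Delta}{D(T+\tau)}.$$

First run (6) with exact gradients for $T+\tau$ steps.

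**(S1) Most times are quiet.** With probability at least $1-\delta$, we have $\sum_t\|\xi_t\|^2\le\Delta$. On this event, a step from $\{J\le2\}$ has length at most two and stays in $\mathcal B$ by (8). Smoothness then gives

$$J(\Psi_{t+1})\le J(\Psi_t)-\frac\eta2\|\nabla J(\Psi_t)\|^2+\frac\eta2\|\xi_t\|^2.$$

Since $J(\Psi_0)\le1$, induction shows that $J\le2$ throughout and $\sum_t\|\nabla J(\Psi_t)\|^2\le3\Xi$.

Call $t$ *quiet* if $J(\Psi_t)\le2$ and the sums of $\|\nabla J(\Psi_k)\|^2$ and of $\|\xi_k\|^2$ over $t\le k<t+\tau$ are both at most $\Delta$. On the event above, at most $3\Xi\tau/\Delta$ times $t<T$ fail to be quiet. A uniform $t$ is therefore quiet with probability at least $1-2\delta$.

At a quiet time, $\|\nabla J(\Psi_t)\|\le\zeta$. The next $\tau$ iterates stay within $2\eta\sqrt{\tau\Delta}\le\eta/(8\tau)$ of $\Psi_t$.

**(S2) Saddles are rarely quiet.** Condition on $\Psi_t$ with $J(\Psi_t)\le2$. Suppose the least eigenvalue of $H=\nabla^2J(\Psi_t)$ is below $-\zeta$, and let $e$ be a corresponding unit eigenvector. Then $A=I-\eta H$ satisfies $Ae=\|A\|e$ and $\|A\|\ge1+\eta\zeta$.

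Fix all noise from time $t$ onward except $y=\langle\xi_t,e\rangle$. Suppose two values $y,y'$ both make $t$ quiet. The differences $Z_k$ of their iterates at time $t+k$ obey

$$Z_1=-\eta(y-y')e,\qquad Z_{k+1}=(A+E_k)Z_k,\qquad\|E_k\|\le\frac1{8\tau},$$

by Lipschitz continuity of the Hessian. The product of these $\tau-1$ matrices differs from $A^{\tau-1}$ by at most

$$\|A\|^{\tau-1}\big((1+1/(8\tau))^\tau-1\big)\le\tfrac12\|A\|^{\tau-1}.$$

Since $\|Z_\tau\|\le\eta/4$, we obtain $|y-y'|\le(1+\eta\zeta)^{1-\tau}$. The conditional probability that $t$ is quiet is thus at most $(1+\eta\zeta)^{1-\tau}/\nu$.

The quantity $1/\nu$ is polynomial in $\tau,\Xi,D,1/\zeta,1/\delta$. Hence $\tau=\lceil C(\Xi/\zeta)\log(\Xi D/(\zeta\delta))\rceil$ makes this probability at most $\delta$. With exact gradients, the output is $\zeta$-stationary and the trajectory stays in $\mathcal B$, except with probability $3\delta$.

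**(S3) Finite batches.** The total variation distance between $\mathcal N(a,\nu^2I)$ and $\mathcal N(a',\nu^2I)$ is at most $\|a-a'\|/\nu$. From any point of $\mathcal B$, the exact and minibatch transitions therefore differ in total variation by at most $\Xi/(\nu\sqrt N)$.

With $N=\lceil(T\Xi/(\nu\delta))^2\rceil$, the two processes can be coupled to agree until they leave $\mathcal B$, except with probability $\delta$. Replacing $\delta$ by $\delta/4$ completes the proof. ∎

## Appendix E: Proof of Lemmas in Appendix C

### E.1 Proof of Lemma C.1

Hold the residual $\rho$ of $F_\Psi$ fixed, and define $U(\theta)=\mathbb E[h(X;\theta)\,\rho\,x_L^\top]$. Choose unit vectors with $\dot o^\top U(\theta_i)\dot c=-\|U(\theta_i)\|$. Moving $(o_i,c_i)$ along $(\dot o,\dot c)$ gives $\|F'\|^2\le4\mu_i$ and

$$-2\zeta\le J''\le4\mu_i-2\|U(\theta_i)\|+2\gamma_1.$$

Thus $\|U(\theta_i)\|\le2\mu_i+2\gamma_1$. By Lemma B.2, $U$ is $C$-Lipschitz. Using (8) and the bound on $m$,

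$$\frac1m\sum_i\|U(\theta_i^0)\|\le2\gamma_1+\frac4{\gamma_1m}+\frac C{\sqrt{\gamma_2m}}\le C\gamma_1.$$

It follows that $|\mathbb E\langle\rho,\widetilde F\rangle|\le C\Lambda\gamma_1$.

Let $\bar\rho=\mathbb E[\rho\mid S,z]$. Since $\overline F(S)=\mathbb E[\widetilde F\mid S,z]$, we have $\mathbb E\langle\rho,\overline F\rangle=\mathbb E\langle\bar\rho,\widetilde F\rangle$. As $\|\widetilde F\|\le\Lambda$,

$$|\mathbb E\langle\rho,\overline F\rangle|\le C\Lambda\gamma_1+\Lambda\sqrt{\mathcal V}.$$

The output $F_\Psi$ is linear in $o=(o_i)_i$, so

$$\mathbb E\langle\rho,F_\Psi\rangle=\langle\nabla_oJ,o\rangle-\gamma_1\|o\|^2\le\frac{\zeta^2}{4\gamma_1}\le\gamma_1.$$

Finally, convexity gives $\mathcal L(F_\Psi)-\mathcal L_{\rm clean}(\overline F)\le\mathbb E\langle\rho,F_\Psi-\overline F\rangle$. Combining the last three bounds proves the lemma. ∎

### E.2 Proof of Lemma C.2

Set $b_k^*=0$ on fillers, which does not change $F^*(S)$. Replace each $a_k$ by $\max\{a_k,\omega\}$. This changes $F^*$ by at most $4B\omega$, since for $a\le\omega$ the sequence $((1-a)a^j)_j$ is within $2\omega$ of $(1,0,\dots)$ in $\ell_1$.

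By continuity, there is $g_k\in(0,1)$ with $\mathbb E(1-g_k)^{|W|+1}=a_k$. Bernoulli's inequality gives

$$g_k\le1-a_k\le(1+\lambda)g_k.$$

Hence $\omega\le g_k\le1-\omega$. With $\beta_k^*=\sigma^{-1}(g_k)$, the interval $I_k=[\beta_k^*,\beta_k^*+\omega]$ lies in $[-\log\Gamma,\log\Gamma]$.

Define

$$H_k(X;\beta)=\sum_t\sigma(\beta)(1-\sigma(\beta))^{L-t}\,b_k^*(x_t).$$

Lemma B.2 gives $|\partial_\beta H_k|\le C$. For a uniform sign vector $v$,

$$\mathbb E_v\big[\langle b_k^*,v\rangle\,h(X;\beta\mathbf 1,v)\big]=\tanh(1)\,H_k(X;\beta).$$

The number of tokens following $s_{n-j}$ is a sum of $j$ independent copies of $|W|+1$. Therefore

$$\mathbb E[H_k(X;\beta_k^*)\mid S]=g_k\sum_{j<n}a_k^{\,j}\,b_k^*(s_{n-j}).$$

Now take

$$\Omega_i=\frac{2\log\Gamma}{\omega\tanh(1)}\sum_k\mathbf 1\{\beta_i\in I_k\}\,\frac{1-a_k}{g_k}\,\langle b_k^*,v_i^0\rangle\,\Omega_k^*.$$

These matrices satisfy $\|\Omega_i\|_*\le\Lambda$. By the two identities above and the bound on $\partial_\beta H_k$, the mean of $\overline F(S)$ over the initialization is within $CB(1+\lambda)\omega$ of $F^*(S)$, for every $S$.

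For fixed $S$, the vector $\overline F(S)$ is an average of $m$ independent vectors of norm at most $\Lambda$. Its expected distance from its mean is at most $\Lambda/\sqrt m$. Average over $S$ and apply Markov's inequality. ∎

## Appendix F: Extension to Document Boundaries

Gu and Dao (2023) also propose that selection lets a model reset its state between unrelated documents. Lemma 4.1 shows that stationarity forces the corresponding invariance.

Let $X=P_1\#\cdots P_k\#\,X_0$, where the separator $\#$ occurs in no document and $X_0$ is nonempty. The pair $(X_0,z)$ is arbitrary. Independently of it, $k\ge1$ is geometric and the documents $P_i$ are i.i.d. and independent of $k$. Assume that $\mathbb EL<\infty$ and that $\mathcal M$ contains the constant map $h\mapsto h_0$. For Mamba channels, this is the map with $g=1$ and $b=0$.

**Proposition F.1.** *Let $X'$ be $X$ with everything before $X_0$ redrawn independently. Then*

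$$\mathbb E\|\rho(X',z)-\rho(X,z)\|^2\le2\,\mathrm{gap}(M).$$

*In particular, at every stationary point the residual does not depend on the earlier documents.*

**Proof.** Let each separator, at rate one, replace itself and everything before it by a fresh copy $P'$ of $P_1\#\cdots P_k\#$. On the state, this replaces $M_\#$ by the constant map with value $M_{P'}(h_0)$, which lies in $\mathcal M$. The proof of Lemma 4.1 applies unchanged with this map in place of $M_{Y_\#}$, and the resulting direction is feasible.

Condition on $k\ge j$ and on everything after the $j$-th last separator. By memorylessness, the prefix ending at that separator has the law of $P'$. Editing there preserves the conditional distribution, so summing over $j$ proves (7). Thus $\mathcal E\le2\,\mathrm{gap}(M)$. The term of $\mathcal E$ at the last separator is the stated expectation. ∎
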